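# Tight Bounds on Cluster Size for the Split Delivery Vehicle Routing Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Split Delivery Vehicle Routing Problem with Time Windows (SDVRPTW), routes that share customers form clusters, and feasibility must be decided for each cluster as a whole. We determine how large clusters have to be in near-optimal solutions. We assume the triangle inequality, constant service times, an unlimited fleet, and demands of at most one vehicle load. If a cluster may contain at most $k\ge2$ routes, the optimal cost grows by a factor of at most $1+1/W(k-1)$, where $W(k-1)\approx\log_3(2k-1)$ is given explicitly. This factor is exactly the worst case for $k=2$ and for every $k\ge5$. For symmetric costs without time windows, the worst case is still at least $1+1/(W(k-1)+2)$. In both settings, clusters of $\Theta(3^{1/\varepsilon})$ routes are therefore necessary and sufficient to guarantee a factor $1+\varepsilon$. As an application, consider instances in which serving all customers by direct trips costs at most a fixed multiple $\lambda$ of the optimum. For fixed $\varepsilon$, we obtain a polynomial-size set partitioning model with relative error $\varepsilon$ and a polynomial-time $(1+\varepsilon)(1+\ln\lambda)$-approximation algorithm.

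*Key words:* Vehicle routing problem, split delivery, time windows, worst-case analysis, approximation algorithms

## 1. Introduction

Split deliveries make vehicle routing cheaper, but they also make the routes depend on each other. The quantity that one vehicle leaves at a shared customer determines what a second vehicle must bring, and this in turn limits what the second vehicle can deliver elsewhere. A maximal group of routes and customers linked in this way is called a *cluster*.

The *Split Delivery Vehicle Routing Problem* (SDVRP) goes back to Dror and Trudeau (1989, 1990). Archetti *et al.* (2006) proved that forbidding splits at most doubles the optimal cost, and that the factor 2 is tight. Their theorem describes clusters with a single route. Intermediate restrictions have also been studied. Xiong *et al.* (2013) analyzed the worst case under minimum delivery amounts, and Bianchessi *et al.* (2019) evaluated limits on the number of visits computationally.

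For the problem with time windows (SDVRPTW), the interaction of routes is a central difficulty of exact methods. Desaulniers (2010) and Balster *et al.* (2023) handle it in route-based formulations, and Munari and Savelsbergh (2022) in compact ones. Jones *et al.* (2025) avoid it by dividing demands in advance, which enlarges the instance. Our starting point is the branch-and-cut algorithm of Bianchessi and Irnich (2019). They observed that integer solutions tend to fall apart into clusters. Deriving feasibility cuts cluster by cluster raised the number of 50-customer instances solved by their baseline algorithm from 52 to 77.

In this paper, we ask whether small clusters can be guaranteed. Let $\rho_k$ be the worst-case ratio between the best solution with at most $k$ routes per cluster and the unrestricted optimum. Under the assumptions of Section 2, in particular an unlimited fleet and demands of at most one load, we determine $\rho_k$ for $k=2$ and all $k\ge5$. For example:

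| $k$ | 2 | 5 | 14 | 41 | $(3^j+1)/2$ |
|---|---|---|---|---|---|
| $\rho_k$ | 2 | 3/2 | 4/3 | 5/4 | $1+1/j$ |

Thus the cluster size needed for a given accuracy does not depend on the number of customers, the capacity, or the time windows. It does grow exponentially with the accuracy, even for the classical SDVRP. We are not aware of an earlier proof that $\rho_k$ tends to 1.

The closest mathematical precedent is the theorem of Borchers and Du (1997). It states that limiting the full components of a Steiner tree to $2^j+s$ terminals, $0\le s<2^j$, costs a worst-case factor of exactly $1+1/(j+s/2^j)$. We borrow two ideas from that work: cutting a tree periodically and averaging over the cuts, and using geometrically decreasing weights for the lower bound. The new ingredients are a ternary tree on the routes, a way to separate customers with arbitrarily many visits, and instances in which capacities and time windows force the matching bound.

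As for Steiner trees, bounded components lead to approximation algorithms. Known guarantees for split deliveries, such as those of Haimovich and Rinnooy Kan (1985), Zhao and Xiao (2022), and Blauth *et al.* (2023), concern symmetric costs without time windows. Ours allows asymmetric costs and arbitrary time windows, but requires that direct trips be within a constant factor of optimal. For example, if all demands lie between one half and one vehicle load, it improves the trivial ratio 2 to $1+\ln2+\varepsilon$.

Section 2 defines the problem and states the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats special cases and algorithms, and Section 6 concludes.

## 2. Problem Definition

The customers are $N=\{1,\dots,n\}$. Routes start at the depot $0$ and end at its copy $n+1$. Any number of vehicles of capacity $Q$ may be used. Customer $i$ has a demand $0<d_i\le Q$ and a time window in which each visit must start. Waiting is allowed. The costs $c_{ij}$ and travel times $t_{ij}$ are non-negative, may be asymmetric, and satisfy the triangle inequality. Service times are constant and included in $t_{ij}$. Every *direct trip* $(0,i,n+1)$ is feasible, and its cost is

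$$r_i=c_{0i}+c_{i,n+1}.$$

A *solution* is a finite collection of elementary, time-feasible routes with a positive delivery quantity at each visit. Each route delivers at most $Q$, and customer $i$ receives exactly $d_i$.

The *incidence graph* of a solution joins each route to the customers it visits. Its connected components are the *clusters*. Their customer sets are the weakly connected components used by Bianchessi and Irnich (2019). A *$k$-solution* has at most $k$ routes in each cluster. Let $z$ be the optimal cost and $z_k$ the least cost of a $k$-solution. Then $\rho_k$ is the supremum of $z_k/z$ over all instances with $z>0$. We write $\rho_k^{\mathrm{sym}}$ for the supremum over instances with symmetric costs and no time windows.

Some bound on the demands is needed, since no $k$-solution exists if $d_i>kQ$. Larger demands can be divided into co-located orders of size at most $Q$, and the bounds on $z_k$ then refer to clusters of orders.

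We use four standard facts.

**Property 1.** Deleting customers from a route preserves feasibility and does not increase its cost. In particular, a route through $i$ costs at least $r_i$.

**Property 2.** Cutting a route between consecutive customers $i$ and $j$ gives two feasible routes. The cost grows by $c_{i,n+1}+c_{0j}-c_{ij}\le\min\{r_i,r_j\}$.

**Property 3.** Routes that completely serve a set $S$ cost at least $\sum_{i\in S}r_id_i/Q$ (Haimovich and Rinnooy Kan, 1985).

**Property 4.** Some optimal solution has fewer than $2n$ routes and is a *forest solution*, meaning that its incidence graph is a forest (cf. Dror and Trudeau, 1990).

Properties 1 and 2 follow from the triangle inequality, and Property 3 follows from Property 1. For Property 4, alternately raise and lower the quantities around a cycle until one vanishes, delete that visit, and repeat. At most $n-1$ routes then visit several customers, and direct trips to the same customer can be merged.

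**Definition 2.1.** *For an integer $m\ge0$, let $W(m)$ be the sum of the first $m$ terms of the sequence $1,\frac13,\frac13,\frac13,\frac19,\dots$, in which $3^{-j}$ occurs $3^j$ times. Explicitly,*

$$W(m)=j+\frac{2m+1-3^j}{2\cdot3^j}\qquad\text{if }3^j\le2m+1<3^{j+1}.$$

This is a piecewise linear interpolation of $\log_3(2m+1)$, so $W(m)=\log_3(2m+1)+O(1)$. It is also the largest weight of $m$ nodes in the infinite ternary tree whose nodes at depth $j$ weigh $3^{-j}$. Separating the root from its three subtrees gives, for $m\ge1$,

$$W(m)=1+\tfrac13\max\{W(m_1)+W(m_2)+W(m_3): m_1+m_2+m_3=m-1\}.\tag{1}$$

Since $W$ is concave, the maximum is attained by the *balanced split*, whose entries differ by at most 1.

**Theorem 2.2.** *Under the assumptions of this section, the following hold for $k\ge2$.*

*(a) $\rho_k\le1+1/W(k-1)$.*

*(b) Equality holds in (a) for $k=2$ and for all $k\ge5$. For $k\in\{3,4\}$, we have $\rho_k\ge1+1/W(k)$.*

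*(c) $\rho_k^{\mathrm{sym}}\ge1+1/(W(k-1)+2)$.*

*Consequently, as $\varepsilon\to0$, the least $k$ with $\rho_k\le1+\varepsilon$ is $\Theta(3^{1/\varepsilon})$, and the same holds for $\rho_k^{\mathrm{sym}}$.*

## 3. Decomposition into Small Clusters

We decompose each cluster of a forest solution separately. Section 3.1 arranges its routes in a ternary tree. Section 3.2 turns a labeling of this tree into a $k$-solution, and Section 3.3 finds a cheap labeling.

### 3.1. The Route Tree

Fix a cluster with at least two routes, and root its incidence tree at a route $R_0$. Every other route $a$ has a parent customer $h(a)$, called its *hub*. Every customer has one parent route, and every split customer has at least one child route.

A route $a\ne R_0$ has two *arms*, namely the parts before and after $h(a)$. Both are read starting next to $h(a)$ and moving away from it. The route $R_0$ has one arm, the whole route read forward.

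For each split customer, number its child routes $a_1,\dots,a_m$. Call $a_1$ *primary* and the others *secondary*. We attach a list of routes to each arm:

(i) The list contains, in reading order, the primary child routes of the split customers on the arm.

(ii) For $1\le i<m$, the secondary route $a_{i+1}$ is inserted at the front of the list of the first arm of $a_i$.

Every route other than $R_0$ occurs in exactly one list.

The *route tree* $T$ has these routes as its nodes. The children of $a$ are, as far as they exist, the first entries of the lists of its two arms and the successor of $a$ in its own list. The owner of a list is either closer to $R_0$ than a given entry or an earlier child route of the same hub, so there are no cycles. Hence $T$ is a tree, rooted at the first entry of the list of $R_0$, and every node has at most three children.

### 3.2. Labelings

A label will bound the number of routes that may still join the current cluster, and the label 0 will start a new cluster. Put $\beta(0)=k-1$ and $\beta(\ell)=\ell$ for $\ell\ge1$.

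**Definition 3.1.** *Non-negative integers $\ell_a$, $a\in T$, form an* admissible labeling *if, for every node $a$,*

$$2\ell_a\le k-1\qquad\text{and}\qquad\sum_{y\text{ child of }a}\ell_y\le\beta(\ell_a)-1.\tag{2}$$

*A node with label 0 is* marked.

**Lemma 3.2.** *Given an admissible labeling, the cluster can be replaced by clusters of at most $k$ routes at an additional cost of at most $\sum_{a\text{ marked}}r_{h(a)}$. Every new route is a subsequence of an old one.*

*Proof.* We perform two steps.

1. For each marked primary route $a$, cut the parent route of $h(a)$ immediately before $h(a)$ in reading order.
2. For each customer with a marked secondary child route, delete that customer from all routes and serve it by a direct trip.

All other deliveries are kept. The result is feasible because $d_i\le Q$, and Properties 1 and 2 give the cost bound. Each direct trip from Step 2 is a cluster by itself. We call the other resulting routes *pieces*. Empty pieces are kept while counting and discarded afterwards.

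The new incidence forest inherits the parent relation. A customer that was not deleted is a child of the piece of its parent route that contains it. The piece of $a$ containing $h(a)$ is a child of $h(a)$, unless $h(a)$ was deleted. All other pieces are roots.

For a primary route $x$, consider the piece of the parent route of $h(x)$ that contains $h(x)$ after Step 1. Let $D(x)$ be the number of pieces that descend from this piece through $h(x)$ or through later customers of the same arm. Put $D'(x)=D(x)$ if $x$ is unmarked and $D'(x)=0$ otherwise. We show by induction from the leaves of $T$ that

$$D(x)\le\beta(\ell_x),\qquad\text{and hence}\qquad D'(x)\le\ell_x.\tag{3}$$

Let $a_1=x,a_2,\dots,a_m$ be the child routes of $h(x)$. Let $y_0$ be the successor of $x$ in its list, which is primary. Let $y_1,\dots,y_{2m}$ be the first primary entries in the lists of the arms of $a_1,\dots,a_m$. Entries that do not exist contribute 0 below.

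If $h(x)$ was deleted, then $D(x)=D'(y_0)\le\ell_{y_0}\le\beta(\ell_x)$ by (2).

Otherwise $a_2,\dots,a_m$ are unmarked, and

$$D(x)=m+\sum_{j=0}^{2m}D'(y_j)\le m+\sum_{j=0}^{2m}\ell_{y_j}.$$

The children of $a_1,\dots,a_m$ in $T$ are exactly $a_2,\dots,a_m,y_0,\dots,y_{2m}$. Add the second inequality of (2) over $a_1,\dots,a_m$. The labels of $a_2,\dots,a_m$ cancel, which leaves $\sum_j\ell_{y_j}\le\beta(\ell_x)-m$. This proves (3).

There are three kinds of root pieces:

- A piece cut off in Step 1 for a marked route $x$. Its cluster has $1+D(x)\le k$ routes.
- The initial piece of $R_0$. Its cluster has $1+D'(x)\le k$ routes, where $x$ is the root of $T$.
- The piece of a route $a$ that contained the deleted hub $h(a)$. Let $x$ and $x'$ be the first primary entries of the two arms of $a$. The cluster has $1+D'(x)+D'(x')\le1+\ell_x+\ell_{x'}\le k$ routes, by the first inequality of (2). □

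### 3.3. A Stationary Labeling

**Proposition 3.3.** *For $k\ge2$, a forest solution of cost $Z$ can be turned into a $k$-solution of cost at most $(1+1/W(k-1))Z$ whose routes are subsequences of the given routes.*

*Proof.* We label each route tree from the top down. At a node with label $\ell$, take the balanced split of $\beta(\ell)-1$ and assign its entries to the three child positions in uniformly random order. Entries assigned to missing children are discarded.

Let $B=\lceil(k-2)/3\rceil$, so that $2B\le k-1$. If the root label is at most $B$, then all labels are at most $B$ and the labeling is admissible.

Along any downward path, the labels follow a Markov chain on $\{0,\dots,B\}$ whose transition probabilities do not depend on the path. Positive labels decrease strictly, so state 0 is reached from every state. By (1) and induction, the expected time to reach 0 from $\ell\ge1$ is $W(\ell)$. Applying (1) once more shows that the mean return time to 0 is $W(k-1)$. The stationary distribution therefore gives state 0 the probability $1/W(k-1)$.

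Draw the root label from this distribution. Then every node is marked with probability $1/W(k-1)$. By Property 1, $r_{h(a)}$ is at most the cost of route $a$. The bound of Lemma 3.2, summed over all clusters, thus has expectation at most $Z/W(k-1)$. □

Together with Property 4, this proves Theorem 2.2(a).

**Example 3.4.** *For $k=5$, label 0 gives all children the label 1, and label 1 gives all children the label 0. We therefore mark either the even or the odd levels of $T$. The cheaper choice adds at most half the cost of the solution.*

Time windows entered the proof only through Properties 1 and 2. The bound thus remains valid under any further restrictions on customer sequences that are preserved by deleting customers, such as limits on route duration or on the number of stops.

## 4. Worst-Case Instances

One family of instances gives both Theorem 2.2(c) and, for $k\ge3$, Theorem 2.2(b). We first describe it without time windows.

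### 4.1. Construction

Take the complete ternary tree of depth $H$. Its nodes are the words of length at most $H$ over the alphabet $\{-,\circ,+\}$. Node $a$ has weight $w_a=3^{-|a|}$, so the total weight is $H+1$. Let $Q$ be the number of nodes plus 1. Node $a$ holds a *small* customer $u_a$ of demand 1 and a *large* customer $v_a$ of demand $Q$.

Two nodes are *related* if one is a prefix of the other. The cost between customers at nodes $a$ and $b$ is

$$\tfrac12|w_a-w_b|\ \text{ if they are related},\qquad\tfrac12(w_a+w_b)\ \text{ otherwise}.$$

The cost between the depot and a customer at $a$ is $w_a/2$. A direct trip to that customer therefore costs $w_a$.

The triangle inequality needs checking only for unrelated $a,b$ and a detour through a third node $y$. If $y$ is unrelated to $a$, the detour costs at least $\frac12(w_a+w_y)+\frac12(w_b-w_y)$, which suffices. The case of $b$ is symmetric. Otherwise $y$ is a proper ancestor of both nodes, and the detour costs $w_y-\frac12(w_a+w_b)\ge\frac12(w_a+w_b)$.

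Call a node *negative* if its last letter other than $\circ$ is $-$. All other nodes are *positive*.

**Lemma 4.1.** *The instance has a solution of cost $H+2$.*

*Proof.* For every node $a$, let the route $R_a$ visit

$$\dots,v_{a-\circ\circ},\ v_{a-\circ},\ v_{a-},\quad\{u_a,v_a\},\quad v_{a+},\ v_{a+\circ},\ v_{a+\circ\circ},\dots$$

Here $u_a$ precedes $v_a$ if $a$ is positive and follows it otherwise. This route costs $w_a$. One further route, of cost 1, visits the large customers at the root and at $\circ,\circ\circ,\dots$

Each $v_a$ is visited by $R_a$ and by exactly one other route. Let $q_a$ be 1 plus the number of nodes in the subtrees of $a-$ and $a+$. Route $R_a$ delivers 1 to $u_a$ and $Q-q_a$ to $v_a$. The other route delivers $q_a$ to $v_a$.

The sum $q_b+q_{b\circ}+q_{b\circ\circ}+\cdots$ is the size of the subtree of $b$. Hence every $R_a$ carries exactly $Q$, and the further route carries $Q-1$. □

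### 4.2. The Cost of a Cluster

Consider any $k$-solution. Cut all routes at the arcs between unrelated nodes, which does not change the cost. We call the resulting clusters *parts*. The customers of a part all belong to one original cluster.

For a part $C$, let $c(C)$ be its cost, and let $U$ and $V$ be the sets of nodes of its small and large customers. Suppose that, for some constant $\omega$, every part satisfies

$$c(C)\ge w(V)+w(U)/\omega.\tag{4}$$

Summing over the parts gives $z_k\ge(H+1)(1+1/\omega)$. By Lemma 4.1, letting $H\to\infty$ then shows that the worst-case ratio is at least $1+1/\omega$.

If $U=\varnothing$, then (4) is Property 3. From now on, assume $U\ne\varnothing$. The original cluster has capacity at most $kQ$, so $|V|\le k-1$.

Let $p$ be a node of least depth visited by $C$. Since $C$ is connected through arcs between related nodes, all its customers lie in the subtree of $p$. Rescale so that $w_p=1$. For $i\ge0$, define:

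- $S_i$, the set of customers of $C$ at most $i$ levels below $p$;
- $n_i$, the number of large customers in $S_i$;
- $N_i$, the number of times that routes of $C$ enter $S_i$, which is also the number of times they leave it.

**Lemma 4.2.** *The numbers $f_i=N_i-n_i-1$ are non-negative. With $F=\sum_{i\ge0}3^{-i}f_i$, we have*

$$c(C)-w(V)=1+\tfrac23F.\tag{5}$$

*Proof.* Suppose $N_i\le n_i$. Then at most $n_i$ routes meet the non-empty set $S_i$, and they must deliver $n_iQ$ to its large customers. They can therefore visit no other customer. By connectivity, these routes and large customers make up all of $C$. This contradicts $U\ne\varnothing$.

Give the depot the weight 0. Every arc of $C$ then costs half the weight difference of its endpoints. Each value in $(3^{-i-1},3^{-i})$ is crossed by exactly $2N_i$ arcs. Hence $c(C)=\frac23\sum_{i\ge0}3^{-i}N_i$. Likewise $w(V)=\frac23\sum_{i\ge0}3^{-i}n_i$. Subtracting gives (5). □

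### 4.3. Instances without Time Windows

*Proof of Theorem 2.2(c).* A visited node exactly $i$ levels below $p$ is reached from the depot, from a proper descendant, or from a proper ancestor. The arc used either enters $S_i$ or leaves $S_{i-1}$. Put $N_{-1}=f_{-1}=0$. Since $N_i\le k+f_i$, the number of nodes of $U$ on this level is at most

$$\min\{3^i,N_i+N_{i-1}\}\le\min\{3^i,2k\}+f_i+f_{i-1}.$$

Let $\omega=\sum_{i\ge0}\min\{1,2k\,3^{-i}\}$, and note that $\omega\ge2$. Summing over the levels gives

$$w(U)\le\omega+\tfrac43F\le\omega\left(1+\tfrac23F\right).$$

By (5), this is (4). Finally, if $3^j\le2k-1<3^{j+1}$, then

$$\omega=j+1+\frac{k}{3^j}=W(k-1)+\frac32+\frac1{2\cdot3^j}\le W(k-1)+2.\qquad\square$$

### 4.4. Instances with Time Windows

We now add time windows that prevent a route from visiting two small customers. Form a digraph on the customers with the following arcs, whenever their endpoints exist:

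$$\begin{aligned}
a\text{ positive:}&\quad v_{a-}\to u_a\to v_a,\qquad v_a\to v_{a+},\qquad v_a\to v_{a\circ};\\
a\text{ negative:}&\quad v_{a-}\to v_a,\qquad v_{a\circ}\to v_a,\qquad v_a\to u_a\to v_{a+}.
\end{aligned}$$

Arcs leaving a positive large customer lead to positive large customers at its children. Arcs entering a negative large customer come from negative large customers at its children. A small customer is entered only from a negative large customer and left only towards a positive one.

A directed walk therefore first ascends through negative large customers, then visits at most one small customer, and then descends through positive large customers. In particular, the digraph is acyclic. Let $\prec$ be the partial order that it generates.

Number the customers $1,\dots,n$ consistently with $\prec$. Put $t_{ij}=|i-j|$ for comparable customers and $t_{ij}=|i-j|+1$ for incomparable ones. All travel times to and from the depot are $n$. Customer $i$ has the window $[n+i,n+i]$, and the planning horizon is $[0,3n]$.

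These times satisfy the triangle inequality, because a customer comparable to two incomparable customers cannot lie between them in the numbering. The time-feasible routes are exactly the increasing chains of $\prec$. Hence the routes of Lemma 4.1 remain feasible, and we have:

**(∗)** A feasible route through $u_a$ visits no other small customer. It stays in the subtree of $a$ and meets at most two of the three subtrees below $a$. Its consecutive customers lie at related nodes.

*Proof of Theorem 2.2(b) for $k\ge3$.* By (5), inequality (4) holds whenever $w(U)\le\omega$. By (∗), we have $|U|\le k$ and hence $w(U)\le W(k)$. This proves the claim for $k\in\{3,4\}$.

For $k\ge5$, we show that $w(U)\le W(k-1)$. This is immediate if $|U|\le k-1$.

Suppose $|U|=k$. Then the original cluster has exactly $k$ routes, and they visit $k$ different small customers. By (∗), none of these routes was cut, so $C$ is the original cluster. Since $p$ is visited, (∗) also gives $p\in U$.

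The route through $u_p$ meets at most two subtrees below $p$. Every other route stays inside one such subtree. By connectivity, $C$ has no customer in the third subtree. Therefore

$$w(U)\le1+\tfrac13\bigl(W(m_1)+W(m_2)\bigr)\qquad\text{for some }m_1+m_2=k-1\ge4.$$

We can subtract a total of 2 from $m_1$ and $m_2$ without turning a positive entry into 0. This lowers $W(m_1)+W(m_2)$ by at most $2/3$. Adding a third entry $m_3=1$ raises the sum by 1. The three entries now add up to $k-2$, so (1) gives $w(U)\le W(k-1)$. □

*Proof of Theorem 2.2(b) for $k=2$.* Let $Q=m\ge2$. Take small customers $u_1,\dots,u_m$ of demand 1 and large customers $v_1,\dots,v_m$ of demand $Q$. Depot arcs cost $1/2$ and all other arcs cost 0, so every route costs 1.

Travel times between customers are shortest-path distances in the graph with edges $v_iv_j$ of length 1 and edges $u_iv_i$ of length $m$. The depot is at travel time $M=2m+1$ from every customer and has no binding window. Small customers have the window $[M,M]$, and large ones have $[M+1,M+m]$. A route through $u_i$ can then visit no further customer except $v_i$.

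The $m$ routes through $u_i,v_i$, together with one route delivering a unit to each $v_i$, show that $z\le m+1$.

Now take a cluster with at most two routes. If it has no small customer, capacity implies that it has at least as many routes as customers. Otherwise it has exactly one small customer, since routes through different small customers are disjoint. Capacity then allows fewer large customers than routes. In both cases, the cluster has at least as many routes as customers. Thus $z_2\ge2m$, and $m\to\infty$ gives $\rho_2\ge2=1+1/W(1)$. □

## 5. Special Cases and Algorithmic Consequences

### 5.1. Instances with Smaller Clusters

The instances of Section 4.1 combine many distance scales with a branching metric. The next two results show that clusters of size polynomial in $1/\varepsilon$ suffice if the range of scales is bounded, or if the instance is Euclidean of fixed dimension and has no time windows.

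**Proposition 5.1.** *If $k\ge2$ and $\max_ir_i\le\Delta\min_ir_i$, then $z_k\le(1+3\Delta/(k-1))\,z$.*

*Proof.* Put $B=\lfloor(k-2)/3\rfloor$ and label each route tree from the leaves up. At node $a$, let $\sigma$ be 1 plus the sum of the labels of its children. Set $\ell_a=\sigma$ if $\sigma\le B$, and $\ell_a=0$ otherwise. This labeling is admissible.

A marked node, together with the unmarked nodes reached from it by descending through unmarked nodes, forms a group of $\sigma\ge B+1\ge(k-1)/3$ routes. These groups are disjoint, and every route costs at least $\min_ir_i$. Lemma 3.2 gives the bound. □

Minimizing the number of vehicles is a case with $\Delta=1$.

**Proposition 5.2.** *Suppose that there are no time windows and that the costs are Euclidean distances in a fixed dimension $\delta$. For $0<\varepsilon<1/2$, we have $z_k\le(1+\varepsilon)z$ for some $k=O(\varepsilon^{-\delta-1}\log(1/\varepsilon))$.*

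*Proof.* It suffices to obtain the factor $1+O(\varepsilon)$. Customers located at the depot get free direct trips. Scale the instance so that $\max_ir_i=1$, whence $z\ge1$. Layer $j\ge0$ consists of the points whose direct trip costs more than $2^{-j-1}$ and at most $2^{-j}$. Divide each layer into $M=O(\varepsilon^{-\delta})$ cells of diameter at most $\varepsilon2^{-j}$, and order the cells by increasing $j$.

Take an optimal forest solution. A split customer with $m$ child routes has at most $2m$ visits. By Property 1, the values $r_i$, summed over all visits to split customers, total at most $2z$.

The *share* of a route in a cell is the quantity it delivers to the split customers of that cell. Shift shares around cycles, as for Property 4, until the positive shares form a forest between routes and cells. Route loads and cell totals are unchanged, and the routes keep their itineraries for now.

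Call a share *late* if its route also has a share in an earlier cell. Because the shares form a forest, the first $i$ cells contain fewer than $i$ late shares. Hand each late share in a layer $j\ge J$ to a new direct trip into its cell. This costs at most $\sum_{j\ge J}(j+1)M2^{-j}\le\varepsilon$ for a suitable $J=O(\log(1/\varepsilon))$. Fewer than $JM$ routes now have several shares, and all their shares lie in the first $JM$ cells.

In each cell, list the routes having a share, beginning with those that have several. Fill the demands of the split customers of the cell one after another from this list. The number of visits needed is at most the number of shares plus the number of these customers. This is at most twice the original number of visits to them. Insert each visit as a detour of cost at most $2\varepsilon2^{-j}$, and remove the former visits. The total increase is at most $16\varepsilon z$.

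Divide each list into blocks, ending a block after every $\lceil1/\varepsilon\rceil$-th route with a single share. At each block boundary, at most one customer is served from both sides. Delete it from its routes and give it a direct trip. This trip costs at most twice as much as any of the preceding $\lceil1/\varepsilon\rceil$ routes did before these deletions. The total increase is therefore $O(\varepsilon)z$.

Every cluster with several routes now lies in one block or in the union of the first blocks of the first $JM$ cells. It has at most $JM(1+\lceil1/\varepsilon\rceil)$ routes. □

### 5.2. A Set Partitioning Model

We return to general costs and time windows. For $S\subseteq N$, let $z(S)$ be the optimal cost of serving $S$ alone, and put $r(S)=\sum_{i\in S}r_i$. Let $\mathcal S$ be the family of non-empty sets of at most $s$ customers. Consider the model

$$Z=\min\Bigl\{\sum_{S\in\mathcal S}z(S)y_S\ :\ \sum_{S\ni i}y_S=1\ \ (i\in N),\quad y\in\{0,1\}^{\mathcal S}\Bigr\}.\tag{6}$$

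It has no vehicle indices and no load or time variables. Each of its solutions yields a feasible SDVRPTW solution.

We apply it to instances with $r(N)\le\lambda z$. By Property 3, this condition holds if the mean demand, weighted by $r_i$, is at least $Q/\lambda$. By Property 1, it also holds if the time windows allow at most $\lambda$ customers per route.

**Theorem 5.3.** *Fix $\varepsilon>0$ and $\lambda\ge1$. There is a constant $s$ such that, for all instances of Section 2 with rational data and $r(N)\le\lambda z$:*

*(a) model (6) can be constructed in polynomial time, and $z\le Z\le(1+\varepsilon)z$;*

*(b) a solution of cost at most $(1+\varepsilon)(1+\ln\lambda)z$ can be computed in deterministic polynomial time.*

*Proof.* (a) Choose integers $k\ge2$ and $L\ge1$ with $(1+1/W(k-1))(1+\lambda/L)\le1+\varepsilon$, and put $s=kL$.

Root the clusters of an optimal forest solution as in Section 3.1. Assign each arc between customers to its later endpoint in reading order. No customer receives more than one arc.

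Cut each route at every $L$-th arc between customers, starting at a uniformly random offset. By Property 2, the expected increase is at most $r(N)/L$. Hence some forest solution has at most $L$ customers per route and costs at most $(1+\lambda/L)z$. Proposition 3.3 turns it into a solution of cost at most $(1+\varepsilon)z$ whose clusters have at most $s$ customers.

By Property 4, each $z(S)$ can be found by enumerating the collections of fewer than $2s$ routes on $S$. For each collection, we check the time windows directly and the quantities by a maximum flow computation.

(b) We use the relative greedy method of Zelikovsky (1996). Customers with $r_i=0$ get direct trips. While the set $X$ of unserved customers is non-empty, serve a set $S\in\mathcal S$ with $S\subseteq X$ that minimizes $z(S)/r(S)$.

Singletons have ratio 1. Restricting an optimal solution of (6) to $X$ shows, by Property 1, that some set has ratio at most $Z/r(X)$. Since $\min\{1,Z/x\}$ is non-increasing in $x$ and $z\le Z\le r(N)$, the total cost is at most

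$$\int_0^{r(N)}\min\{1,Z/x\}\,dx=Z\Bigl(1+\ln\frac{r(N)}Z\Bigr)\le(1+\varepsilon)(1+\ln\lambda)z.\qquad\square$$

## 6. Conclusions

We determined the worst-case cost of limiting the number of routes that interact through split deliveries. Under the assumptions of Section 2, the ratio for the SDVRPTW is exactly $1+1/W(k-1)$ for $k=2$ and $k\ge5$. The decomposition into clusters that Bianchessi and Irnich (2019) observed in experiments is thus always available in near-optimal solutions. In the worst case, however, a relative error of $\varepsilon$ requires clusters of $\Theta(3^{1/\varepsilon})$ routes, with or without time windows.

Several questions remain open. For the two remaining cluster sizes we have proved only $8/5\le\rho_3\le7/4$ and $3/2\le\rho_4\le8/5$. For symmetric costs without time windows, the denominators of our two bounds differ by 2. The decomposition adds vehicles, so it does not cover a binding fleet limit. Finally, the degree of the polynomials in Theorem 5.3 grows exponentially with $1/\varepsilon$, and practical use of model (6) would require generating its columns dynamically.
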